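# Mean Square Stabilization over Power Constrained Lossy Channels with a Fixed Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a vector LTI system needs a scheduler in order to be stabilized over a power constrained lossy channel. The channel has Gaussian noise, i.i.d. dropouts or fading, and a feedback link, and the power constraint is imposed for each fading history. The sensor measures one linear function of the state, either fixed or following a preset periodic pattern, and transmits its normalized innovation. We determine the necessary and sufficient condition for mean square stability of this scheme in every dimension, together with its exact error exponent. Every observable fixed sensor is optimal among all causal encoders unless the ratio of two distinct eigenvalues is a root of unity whose order is below a bound depending only on the dimension and the channel. Even in that case, it stabilizes every plant that satisfies the conventional TDMA condition. For arbitrary plants, generic patterns of sufficiently long period are optimal, and the shortest period that serves all plants up to a given dimension is found exactly.

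## I. Introduction

A wireless link in a control loop loses some transmissions and adds noise to the others. When several unstable modes share the link, each mode must receive enough information in spite of the random losses. The usual solution is to transmit one mode at a time and let a scheduler choose the mode.

For power constrained fading channels, Xu, Xie and Xiao [1] gave a necessary condition for mean square stabilization, in the spirit of the data rate bounds of [2]. They also gave a more restrictive sufficient condition based on time division multiple access (TDMA). Xu, Mo and Xie [3] improved the latter with schedulers that react to acknowledgements. One of these attains the necessary condition for two-dimensional systems, and another does so when the strictly unstable eigenvalues have equal magnitudes. A gap remains in higher dimensions, both in [3] and in its extension to fading channels [4]. These results suggest that the transmitted mode must be chosen in response to the losses.

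Two limiting cases suggest otherwise. Without losses, a fixed linear encoder attains the capacity bound [5]–[7]. Without the power constraint, a fixed sensor leads to Kalman filtering with intermittent observations [8]–[11]. Park and Sahai [10] showed that such a sensor, if observable, can be suboptimal only because of *eigenvalue cycles*, that is, eigenvalues whose ratios are roots of unity. With both impairments present, innovation encoders have been analyzed for scalar plants or for one mode at a time [1], [3], [12]. We know of no exact result for a sensor that mixes the modes.

This paper removes the scheduler from [3] and determines what is lost. The results are as follows.

1. For every fixed or periodic sensor, Theorem 1 gives the exact stability condition, including the boundary case, with or without process and measurement noise.
2. Theorem 2 shows that an observable fixed sensor loses nothing unless the plant has a short eigenvalue cycle. For a given dimension and channel, only finitely many cycle lengths matter, in contrast to the case of unlimited power.
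3. Theorem 3 shows that preset periodic patterns are optimal for all plants, and gives the sharp period. In particular, the gap in [3], [4] can be closed without adapting the measurement to the channel.

The feedback link is still used to compute the innovation and its variance. The optimality statements refer to the power constraint (3) below.

The encoder follows the principle of Schalkwijk and Kailath [13], and the contribution lies in its analysis. The main tool is a weighted sum of exterior power norms of the error covariance. The choice of weights is modeled on a device of Eskin, Margulis and Mozes [14] for lattices. We also use the counting argument of Szemerédi's cube lemma [15].

Section II states the problem and recalls the necessary condition. Section III derives the stability criterion. Section IV identifies optimal sensors and gives an example. Section V concludes, and the Appendix proves the main lemma.

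## II. Problem Formulation and Preliminaries

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=c_tx_t+v_t, \tag{1}$$

where $x_t\in\mathbb R^N$, $y_t\in\mathbb R$, and $(A,B)$ is stabilizable, with any number of inputs. As in [3], the eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_N|\ge1$. They are listed with multiplicity, and $A$ need not be diagonalizable.

The real rows $c_t\neq0$ are deterministic and satisfy $c_{t+m}=c_t$. We call them a *pattern of period $m$*, or a *fixed sensor* if $m=1$.

Let $x_0\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0>0$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$. Two cases are treated.

- In the *noiseless case*, which is that of [3], $W=0$ and $\sigma_v=0$. Stability means $\mathbb E\|x_t\|^2\to0$.
- In the *noisy case*, $W>0$ and $\sigma_v\ge0$. Stability means $\sup_t\mathbb E\|x_t\|^2<\infty$.

The channel is

$$r_t=\gamma_ts_t+n_t, \tag{2}$$

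where $n_t\sim\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$, and the real gains $\gamma_t$ are i.i.d. with $\Pr(\gamma_t\ne0)>0$. The initial state, the noises and the gains are mutually independent. The controller learns $(r_t,\gamma_t)$ at time $t$, and the encoder learns them one step later. For a given $P>0$, the input must satisfy

$$\mathbb E\{s_t^2\mid\gamma_0,\dots,\gamma_{t-1}\}\le P. \tag{3}$$

**Remark 1.** The constraint is written as $\mathbb E\{s_t^2\}\le P$ in [1], [3], but the necessity proof in [1] applies it separately to each channel history. We make the conditioning explicit. If power is also averaged over the fading histories, it can be saved for rare bursts of losses [16]. That is a different problem, and no optimality is claimed for it here.

Define

$$d_t=\frac{\sigma_n^2}{\sigma_n^2+\gamma_t^2P}\in(0,1],\qquad C_k=-\ln\mathbb E\{d_t^{1/k}\}. \tag{4}$$

Then $C_1>C_2>\dots>0$. Jensen's inequality gives $kC_k\ge C_1$, strictly for $k\ge2$ unless $|\gamma_t|$ is constant. The lossy channel of [3] has $\gamma_t\in\{0,1\}$ and $\Pr(\gamma_t=0)=\epsilon$. In that case

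$$C_k=-\ln\big(\epsilon+(1-\epsilon)\delta^{1/k}\big),\qquad \delta=\frac{\sigma_n^2}{\sigma_n^2+P}.$$

Also define

$$h_k=\frac2k\sum_{i=1}^k\ln|\lambda_i|,\qquad \Lambda^*=\max_{1\le k\le N}(h_k-C_k). \tag{5}$$

The sufficient condition obtained by TDMA in [1] is

$$2\sum_{i=1}^N\ln|\lambda_i|<C_1. \tag{6}$$

The next lemma is essentially the necessary condition of [1]. We include the entropy power argument in order to cover process noise and the exponent.

**Lemma 1.** *Consider any causal encoder satisfying (3), even one that observes the whole state, and any causal controller. Stability requires $\Lambda^*<0$. Moreover, $\mathbb E\|x_t\|^2\ge a\,e^{\Lambda^*t}$ for some $a>0$.*

*Proof.* We first choose a maximizer $k$ in (5) with $k=N$ or $|\lambda_k|>|\lambda_{k+1}|$. Let $\lambda_{i+1},\dots,\lambda_j$ be a maximal group of equal magnitude. For $\max(i,1)\le k\le j$, $h_k$ is affine in $1/k$, and $-C_k$ is convex in $1/k$. If $i\ge1$, the maximum over this range is therefore attained at $i$ or $j$. If $i=0$, then $h_k$ is constant and the maximum is attained at $j$.

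For this $k$, the eigenvalues $\lambda_1,\dots,\lambda_k$ have a real invariant subspace. Choose orthonormal coordinates $x=(z,\bar z)$ whose first $k$ axes span it. Then $A$ is block upper triangular, and its leading block satisfies $|\det A_1|^{2/k}=e^{h_k}$.

Let $\omega$ be the smallest eigenvalue of $W$. Split $w_t$ into $(\zeta_t,0)$, with $\zeta_t\sim\mathcal N(0,\omega I_k)$, and an independent Gaussian remainder. Fix the fading sequence $\gamma$. Let $\mathcal I_t$ consist of $\bar z_0$, all the remainders, and $r_0,\dots,r_{t-1}$. Then $z_{t+1}-A_1z_t-\zeta_t$ is a function of $\mathcal I_{t+1}$.

Writing $\mathsf H$ for differential entropy, (3) gives

$$I(z_t;r_t\mid\mathcal I_t)\le\mathsf H(r_t)-\mathsf H(n_t)\le-\tfrac12\ln d_t .$$

Put $Q_t=(2\pi e)^{-1}\exp(\frac2k\mathsf H(z_t\mid\mathcal I_t))$. The conditional entropy power inequality yields

$$Q_{t+1}\ge e^{h_k}d_t^{1/k}Q_t+\omega .$$

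Since $Q_t$ depends only on the earlier gains, $\mathbb EQ_{t+1}\ge e^{\Lambda^*}\mathbb EQ_t+\omega$. Both claims follow from $Q_0>0$ and $\mathbb E\{\|x_t\|^2\mid\gamma\}\ge kQ_t$. ∎

## III. Fixed and Periodic Sensors for $N$-dimensional Systems

### A. Encoder and Decoder Design

Both ends of the link compute a prediction $\hat x_t$, with $\hat x_0=0$, and a matrix $\Sigma_t$. The encoder sends

$$s_t=g_t(y_t-c_t\hat x_t),\qquad g_t=\sqrt{\frac{P}{c_t\Sigma_tc_t'+\sigma_v^2}}. \tag{7}$$

The controller applies $u_t=K\hat x_t$, where $A+BK$ is stable. The updates are

$$\hat x_{t+1}=A\Big(\hat x_t+\frac{\gamma_tg_t\,\Sigma_tc_t'}{\sigma_n^2+\gamma_t^2P}\,r_t\Big)+Bu_t, \tag{8}$$

$$\Sigma_{t+1}=A\Sigma_t^+A'+W,\qquad \Sigma_t^+=\Sigma_t-(1-d_t)\frac{\Sigma_tc_t'c_t\Sigma_t}{c_t\Sigma_tc_t'+\sigma_v^2}. \tag{9}$$

Given the fading sequence, this is a Kalman filter. Thus $e_t=x_t-\hat x_t$ has conditional covariance $\Sigma_t$, and (3) holds with equality. Moreover, $\mathbb E\|x_t\|^2\ge\mathbb E\operatorname{tr}\Sigma_t$ and

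$$x_{t+1}=(A+BK)x_t-BKe_t+w_t .$$

The loop is therefore stable exactly when $\mathbb E\operatorname{tr}\Sigma_t$ tends to zero (noiseless case) or is bounded (noisy case). Since $A$ has no stable mode, $(A,B)$ is controllable and $A+BK$ can be made nilpotent. In the noiseless case, the state and the error then have the same exponent.

We will use the identity

$$\Sigma_t^+=d_t\Sigma_t+(1-d_t)\min_Z\big[(I-Zc_t)\Sigma_t(I-Zc_t)'+\sigma_v^2ZZ'\big],$$

where the minimum is in the semidefinite order. It shows that (9) is monotone in $\Sigma_t$ and $\sigma_v^2$, and that $0<d_t\Sigma_t\le\Sigma_t^+\le\Sigma_t$.

### B. Stability Results

Let $p$ be a common multiple of $m$ and of the orders of those ratios $\lambda_i/\lambda_j$ that are roots of unity. Put $M=A^p$, and let $\mathcal V$ be the set of nonzero $M$-invariant subspaces of $\mathbb C^N$. For $V\in\mathcal V$ of complex dimension $k$, define

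$$h(V)=\frac{2}{pk}\ln\big|\det M|_V\big|,\qquad \rho(V)=\frac1p\,\#\{0\le t<p:\ c_tA^tV\ne0\}.$$

We call $V$ *hidden* at time $t$ if $c_tA^tV=0$. For $V\in\mathcal V$ this property has period $p$, so $\rho(V)$ is the fraction of time during which $V$ is not hidden. Set

$$\Lambda=\max_{V\in\mathcal V}\big[h(V)-\rho(V)\,C_{\dim V}\big]. \tag{10}$$

The bracket takes finitely many values, and it can be maximized by linear algebra. Let $O_j\subset\mathbb C^N$ be the unobservable subspace of $(M,c_jA^j)$. For $S\subset\{0,\dots,p-1\}$, put $O_S=\bigcap_{j\in S}O_j$, with $O_\emptyset=\mathbb C^N$. Let $h_k(S)$ be the mean of the $k$ largest numbers $\frac2p\ln|z|$, where $z$ runs over the eigenvalues of $M|_{O_S}$ with multiplicity. Then

$$\Lambda=\max_{S}\ \max_{1\le k\le\dim O_S}\Big[h_k(S)-\Big(1-\frac{|S|}{p}\Big)C_k\Big]. \tag{11}$$

Indeed, a subspace $V\in\mathcal V$ that is hidden exactly at the phases in $S$ lies in $O_S$, so $h(V)\le h_k(S)$. Conversely, triangularizing $M|_{O_S}$ gives a $k$-dimensional $V\in\mathcal V$ with $h(V)=h_k(S)$ that is hidden at every phase in $S$. Taking $S=\emptyset$ shows that $\Lambda\ge\Lambda^*$.

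**Theorem 1.** *For every pattern, in both the noiseless and the noisy case, the scheme (7)–(9) stabilizes (1) over the channel (2) if and only if $\Lambda<0$. In the noiseless case,*

$$\lim_{t\to\infty}\frac1t\ln\mathbb E\operatorname{tr}\Sigma_t=\Lambda. \tag{12}$$

Sufficiency rests on the following lemma, which is proved in the Appendix. For $\Sigma>0$ with eigenvalues $\mu_1\ge\dots\ge\mu_N$, let

$$G_k(\Sigma)=(\mu_1\cdots\mu_k)^{1/k}.$$

Let $\Phi_T$ be the random map $\Sigma_0\mapsto\Sigma_T$ defined by (9) in the noiseless case.

**Lemma 2.** *For every $\eta>0$ there are a multiple $T$ of $p$ and a number $R\ge1$ such that $J(\Sigma)=\sum_{k=1}^NR^kG_k(\Sigma)$ satisfies*

$$\mathbb E\,J(\Phi_T(\Sigma))\le e^{(\Lambda+\eta)T}J(\Sigma)\qquad\text{for all }\Sigma>0 .$$

**Remark 2.** The mechanism behind Lemma 2 is the following. Suppose that the errors in $k$ directions are much larger than the others. Unless those directions are hidden, they dominate the innovation, so the normalization in (7) gives them almost all of the power. The determinant of their covariance is then multiplied by almost exactly $d_t$. In this way the scalar gain $g_t$ does the work of a scheduler.

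*Proof of Theorem 1.*

*Necessity and the lower bound in (12).* By monotonicity we may take $\sigma_v=0$. Let $V$ attain (10), and let the $k$ columns of $U$ be an orthonormal basis of $V$. Define

$$U_t=A^tU,\qquad X_t=(U_t^*\Sigma_t^{-1}U_t)^{-1},\qquad \phi_t=(\det X_t)^{1/k}.$$

The matrix inversion lemma gives

$$(\Sigma_t^+)^{-1}=\Sigma_t^{-1}+(d_t^{-1}-1)\frac{c_t'c_t}{c_t\Sigma_tc_t'}.$$

Consequently,

$$\det\big(U_t^*(\Sigma_t^+)^{-1}U_t\big)=\frac{1+(d_t^{-1}-1)\kappa_t}{\det X_t},\qquad \kappa_t=\frac{c_tU_tX_tU_t^*c_t'}{c_t\Sigma_tc_t'}. \tag{13}$$

The matrix $\Sigma_t^{-1/2}U_tX_tU_t^*\Sigma_t^{-1/2}$ is an orthogonal projection, so $0\le\kappa_t\le1$. If $V$ is hidden at time $t$, then $\kappa_t=0$. Put $\chi_t=0$ at hidden times and $\chi_t=1$ otherwise. The numerator in (13) is at most $d_t^{-\chi_t}$.

For any $Y$ of full column rank, the Gauss–Markov theorem gives

$$(Y^*\Sigma^{-1}Y)^{-1}=\min\{Z\Sigma Z^*:\ ZY=I\},$$

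so this matrix is superadditive in $\Sigma$. Apply this with $Y=U_{t+1}$ to the sum $A\Sigma_t^+A'+W$. Equation (13) and Minkowski's determinant inequality yield

$$\phi_{t+1}\ge d_t^{\chi_t/k}\phi_t+\omega_{t+1}.$$

Here $\omega_t=\det(U_t^*W^{-1}U_t)^{-1/k}>0$ in the noisy case. In the noiseless case $\omega_t=0$, and the inequality follows from (13) alone.

Let $\psi_n=\det(U^*\Sigma_{np}^{-1}U)^{-1/k}$, so that $0<\psi_n\le\|\Sigma_{np}\|$. Since $V$ is $M$-invariant,

$$\phi_{np}=e^{-np\,h(V)}\psi_n,\qquad \omega_{np}=e^{-np\,h(V)}\omega_0 .$$

Iterate over one period, keep only the last additive term, and use the independence of the $d_t$. This gives

$$\mathbb E\psi_{n+1}\ge e^{p\Lambda}\,\mathbb E\psi_n+\omega_0. \tag{14}$$

If $\Lambda\ge0$, then $\mathbb E\psi_n$ stays away from zero in the noiseless case and diverges in the noisy case. This proves necessity. In the noiseless case we have $\|\Sigma_{t+1}\|\le\|A\|^2\|\Sigma_t\|$, so (14) also shows that the lower limit in (12) is at least $\Lambda$.

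*The upper bound in (12).* In the noiseless case, consecutive blocks of length $T$ act by independent copies of $\Phi_T$. Lemma 2 gives

$$\mathbb E\|\Sigma_{nT}\|\le\mathbb EJ(\Sigma_{nT})\le e^{(\Lambda+\eta)nT}J(\Sigma_0).$$

Intermediate times cost at most a factor $\|A\|^{2T}$. Letting $\eta\to0$ proves (12), and hence sufficiency in the noiseless case.

*Sufficiency in the noisy case.* Let $\Lambda<0$. By (12), some multiple $T$ of $p$ satisfies $\mathbb E\|\Phi_T(I)\|<1/2$. Let $\Psi_T$ be the map $\Sigma_0\mapsto\Sigma_T$ with noise.

The matrix $\Psi_T(\alpha I)/\alpha$ is obtained by running (9) from $I$ with the noise parameters $W/\alpha$ and $\sigma_v^2/\alpha$. It is bounded by a deterministic constant for $\alpha\ge1$, and it tends to $\Phi_T(I)$ as $\alpha\to\infty$. By dominated convergence, there is an $\alpha_0$ such that $\mathbb E\|\Psi_T(\alpha I)\|\le\alpha/2$ for all $\alpha\ge\alpha_0$. Monotonicity now gives

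$$\mathbb E\|\Sigma_{(n+1)T}\|\le\tfrac12\big(\mathbb E\|\Sigma_{nT}\|+\alpha_0\big).$$

Together with $\|\Sigma_{t+1}\|\le\|A\|^2\|\Sigma_t\|+\|W\|$, this proves boundedness. ∎

## IV. Optimal Sensors

We call a pattern *optimal* if $\Lambda=\Lambda^*$. By Lemma 1 and Theorem 1, an optimal pattern stabilizes the plant whenever any causal scheme satisfying (3) does. In the noiseless case it also has the best possible exponent.

Group the generalized eigenspaces of $A$ by the magnitude of the eigenvalue, in decreasing order, and write $\mathbb C^N=E_1\oplus E_2\oplus\cdots$. Each $E_i$ is a sum of generalized eigenspaces of $M$. Hence every $V\in\mathcal V$ is the direct sum of the spaces $V\cap E_i$. Let $E(V)$ be the first $E_i$ with $V\cap E_i\neq0$, and put

$$\ell(V)=\dim E(V)-\dim\big(V\cap E(V)\big).$$

**Lemma 3.** *A pattern is optimal if $\rho(V)\ge C_{k+\ell}/C_k$ for every $V\in\mathcal V$, where $k=\dim V$ and $\ell=\ell(V)$.*

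*Proof.* The space $V+E(V)$ belongs to $\mathcal V$ and has dimension $k+\ell$. The added eigenvalues have the largest magnitude present in $V$. Therefore $h(V)\le h(V+E(V))\le h_{k+\ell}$, and

$$h(V)-\rho(V)C_k\le h_{k+\ell}-C_{k+\ell}\le\Lambda^*. \qquad ∎$$

Because $C_{k+1}<C_k$, a subspace with $\ell(V)\ge1$ can be hidden for a positive fraction of the time at no cost. Both of the following theorems use this margin.

### A. Fixed Sensors

Let $q(A)$ be the least positive integer $q$ such that $\lambda^q=\tilde\lambda^q$ for two distinct eigenvalues $\lambda\ne\tilde\lambda$ of $A$. Put $q(A)=\infty$ if there is no such integer. For $N\ge2$, define

$$\eta_0=\min_{1\le k<N}\Big(1-\frac{C_{k+1}}{C_k}\Big)>0,\qquad q_0=\Big\lceil(4/\eta_0)^{2^N}\Big\rceil .$$

These numbers depend only on $N$ and the channel.

**Theorem 2.** *Let $N\ge2$, and let $c_t\equiv c$ with $(A,c)$ observable.*

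*(a) If $q(A)\ge q_0$, the sensor is optimal. In particular, it is optimal if no ratio of distinct eigenvalues is a root of unity.*

*(b) For every value of $q(A)$, the scheme stabilizes the plant under the TDMA condition (6). If $A$ is $\lambda\ge1$ times the cyclic shift matrix and $c=(1,0,\dots,0)$, then (6) is also necessary for this scheme.*

*(c) If $N=2$ and $q=q(A)<\infty$, then*

$$\Lambda=2\ln|\lambda_1|-\min\big\{C_2,\ (1-1/q)\,C_1\big\}.$$

*In this case the sensor is optimal if and only if $q\ge C_1/(C_1-C_2)$.*

*Proof.* (a) We check the hypothesis of Lemma 3. If $\ell(V)=0$, then $V$ contains the nonzero $A$-invariant space $E(V)$. Observability gives $\rho(V)=1$.

Suppose that $\ell(V)\ge1$, so that $k<N$. For $1\le i<q_0$, the map $z\mapsto z^i$ is injective on the spectrum of $A$. By Lemma 4(a) in the Appendix and observability, $\ker c$ contains no nonzero $A^i$-invariant subspace.

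Choose $0\ne x\in V$. Apply Lemma 4(b) to $A$ and $\ker c$, with $L=q_0$ and the initial vectors $A^{jq_0}x$ for $j\ge0$. The times at which $cA^tx=0$ make up a fraction at most $4q_0^{-2^{-N}}\le\eta_0$ of each block of length $q_0$. Hence

$$\rho(V)\ge1-\eta_0\ge C_{k+1}/C_k\ge C_{k+\ell}/C_k .$$

(b) Let $V\in\mathcal V$, $k_i=\dim(V\cap E_i)$ and $N_i=\dim E_i$. Let $a_i\ge0$ be twice the logarithm of the eigenvalue magnitude on $E_i$.

Any $N_i$ consecutive rows $cA^t$ span the dual of $E_i$, so at least $k_i$ of them are nonzero on $V\cap E_i$. Thus $\rho(V)\ge k_i/N_i$ for all $i$, and in particular $\rho(V)>0$. Under (6),

$$k\,h(V)=\sum_ik_ia_i\le\rho(V)\sum_iN_ia_i<\rho(V)C_1\le k\,\rho(V)C_k .$$

Hence $\Lambda<0$. For the cyclic shift, take $p=N$ and let $V$ be the first coordinate axis. Then $\rho(V)=1/N$, so $\Lambda\ge2\ln\lambda-C_1/N$.

(c) Take $p=q$. The matrix $M$ is scalar, so every line belongs to $\mathcal V$. By observability, the rows $cA^i$ and $cA^j$ are proportional only if $q$ divides $i-j$. A line is therefore hidden at most once per period, and $\ker c$ is hidden exactly once. The whole plane is never hidden. Substituting in (10) gives the formula, while $\Lambda^*=2\ln|\lambda_1|-C_2$. ∎

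**Remark 3.** The bound $q_0$ is crude, but it is uniform in $A$ and $c$. The exceptional matrices lie in a proper algebraic set, because one of the powers $A^i$ with $i<q_0$ must have a repeated eigenvalue.

The finiteness of $q_0$ comes from the power constraint. On a lossy channel with $0<\epsilon<1$, every $C_k$ tends to $\ln(1/\epsilon)$ as $P\to\infty$. The threshold in (c) then diverges, and every cycle eventually matters, in agreement with [10]. For $A=\operatorname{diag}(2,-2)$, the limit of (c) gives the known critical loss probability $1/16$ [9], [10].

### B. Periodic Patterns

A fixed sensor can fail when the plant has a short cycle, and it cannot observe an eigenspace of dimension two or more. A preset pattern removes both obstacles. For $N\ge2$, define

$$m^*(N)=\Big\lceil\ \max_{1\le k<n\le N}\ \frac{(n-k)\,C_k}{C_k-C_n}\ \Big\rceil. \tag{15}$$

**Theorem 3.**

*(a) If $m\ge m^*(N)$, then for every plant of dimension at most $N$, all patterns of period $m$ outside a proper algebraic set are optimal.*

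*(b) If $m<m^*(N)$, there is a plant of dimension at most $N$ with $\Lambda^*<0$ that the scheme (7)–(9) does not stabilize with any pattern of period $m$. If $|\gamma_t|$ is not constant, this plant can be taken to have a single input.*

*Proof.* (a) Taking $(k,n)=(1,N)$ in (15) and using $NC_N\ge C_1$ shows that $m\ge N$. We require that, for each $i$, any $\dim E_i$ of the rows

$$c_0,\ c_1A,\ \dots,\ c_{m-1}A^{m-1} \tag{16}$$

be linearly independent on $E_i$. Each $E_i$ has a real basis and $A$ is invertible. The requirement therefore excludes only the zeros of finitely many nonzero polynomials in $c_0,\dots,c_{m-1}$.

Let $V\in\mathcal V$, $E=E(V)$ and $\ell=\ell(V)<\dim E$. For each $j\ge0$, the space $A^{jm}(V\cap E)$ has codimension $\ell$ in $E$. At most $\ell$ of the rows (16) vanish on it. Thus $V$ is hidden at no more than $\ell$ of the times $jm,\dots,jm+m-1$. It follows that

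$$\rho(V)\ge1-\ell/m\ge C_{k+\ell}/C_k .$$

The last inequality is trivial for $\ell=0$ and follows from (15) otherwise. Lemma 3 applies.

(b) There are $k<n\le N$ with

$$m<\frac{(n-k)C_k}{C_k-C_n}. \tag{17}$$

Put $\rho_0=\max\{0,1-(n-k)/m\}$. Then $\rho_0C_k<C_n$, so we can choose $\lambda>1$ with

$$\rho_0C_k<2\ln\lambda<C_n .$$

Take any controllable $n$-dimensional plant with $A^m=\lambda^mI$, for instance $A=\lambda I$ and $B=I$. It has $\Lambda^*=2\ln\lambda-C_n<0$. We may take $p=m$, and then every nonzero subspace belongs to $\mathcal V$.

For any pattern, some $k$-dimensional $V$ is annihilated by the first $\min(m,n-k)$ rows in (16). It has $\rho(V)\le\rho_0$, so $\Lambda\ge2\ln\lambda-\rho_0C_k>0$.

Finally, suppose that $|\gamma_t|$ is not constant. For $2\le m\le N$, the strict inequality $mC_m>C_1$ shows that $(k,n)=(1,m)$ satisfies (17). This also covers $m=1$, since a fixed sensor has period two. We may therefore always assume $n\le m$. Choose a real $A$ whose eigenvalues are $\lambda$ times a set of $n$ distinct $m$-th roots of unity that is closed under conjugation. Then $A^m=\lambda^mI$, and $A$ is controllable from a single input. ∎

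Lemma 1, Theorem 1 and Theorem 3(a) together give the following consequence.

**Corollary 1.** *In every dimension, the plant (1) can be stabilized over the channel (2) by a causal scheme satisfying (3) if and only if*

$$\sum_{i=1}^k\ln|\lambda_i|<-\frac k2\ln\mathbb E\{d_t^{1/k}\},\qquad k=1,\dots,N .$$

*Whenever this holds, the scheme (7)–(9) with a suitable preset pattern stabilizes it.*

### C. An Example

Take the channel used in [3], with $P=\sigma_n^2=1$ and $\epsilon=0.7$. Then

$$C_1\approx0.1625,\qquad C_2\approx0.0920,\qquad C_3\approx0.0639 .$$

For $N=2$ we have $C_1/(C_1-C_2)\approx2.30$. By Theorem 2, every observable fixed sensor is optimal unless $\lambda_1=-\lambda_2$. In that case it requires $2\ln|\lambda_1|<C_1/2\approx0.0813$, whereas the optimal threshold is $C_2$. Formula (15) gives $m^*(2)=3$ and $m^*(3)=4$.

For $N=3$, let $A=\operatorname{diag}(1.07,\,1.02,\,1.005)$. The adaptive TDMA condition of [3, Theorem 1] asks for $\alpha_i>0$ with $\sum_i\alpha_i=1$ and $\lambda_i^2(\epsilon+(1-\epsilon)\delta^{\alpha_i})<1$. This implies

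$$\prod_{i=1}^3\frac{\lambda_i^{-2}-\epsilon}{1-\epsilon}>\delta=0.5 .$$

The product is approximately $0.487$, so that condition fails. On the other hand, $(h_1,h_2,h_3)\approx(0.1353,\,0.0875,\,0.0616)$, so $\Lambda^*<0$. Since $q(A)=\infty$, the sensor that always measures the sum of the three states stabilizes this plant.

## V. Conclusions

We have found the exact mean square stability condition for a fixed or periodic innovation encoder over an i.i.d. fading channel with feedback. Under the power constraint (3), adapting the measurement to the losses does not enlarge the stabilizability region. An observable fixed sensor suffices unless the plant has a short eigenvalue cycle, and a generic pattern of period $m^*(N)$ suffices in every case. The sharp bound on the length of a harmful cycle was obtained for $N=2$. Its value for $N\ge3$ remains open.

## Appendix

Three lemmas prepare the proof of Lemma 2. The first limits how often an orbit can visit a subspace.

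**Lemma 4.** *Let $X$ be an invertible complex $N\times N$ matrix.*

*(a) If $z\mapsto z^i$ is injective on the spectrum of $X$, then every $X^i$-invariant subspace is $X$-invariant.*

*(b) Let $H$ be a subspace, $x\ne0$ and $L\ge1$. Suppose that no subspace of $H$ that is invariant under one of $X,\dots,X^{L-1}$ contains a vector $X^nx$ with $0\le n<L$. Then*

$$\#\{0\le n<L:\ X^nx\in H\}\le4L^{1-2^{-N}}.$$

*Proof.* (a) For each eigenvalue $z$, choose the analytic branch of the $i$-th root near $z^i$ that takes the value $z$ there. Hermite interpolation of these branches expresses $X$ as a polynomial in $X^i$.

(b) Let $z_r$ be the largest value of $\#\{0\le n<L:X^nx\in F\}$ over the subspaces $F\subset H$ of dimension at most $r$. Then $z_0=0$.

Suppose that such an $F$ is visited $z\ge1$ times. By hypothesis, $F$ is not $X^i$-invariant for $1\le i<L$, so $F\cap X^{-i}F$ has dimension at most $r-1$. A pair of visits at times $n$ and $n+i$ places $X^nx$ in this intersection. Counting the pairs by their difference $i$ gives $z(z-1)/2\le Lz_{r-1}$. Hence

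$$z_r\le1+\sqrt{2Lz_{r-1}} .$$

Since $1+\sqrt8<4$, induction gives $z_r\le4L^{1-2^{-r}}$. ∎

Write $\wedge^kX$ for the $k$-th exterior power of a matrix, so that $G_k(\Sigma)=\|\wedge^k\Sigma\|^{1/k}$. Let $V\subset\mathbb R^N$ be any subspace of dimension $k\ge1$, not necessarily invariant. Let $\xi_V$ be the exterior product of an orthonormal basis of $V$. Define

$$\nu_T(V)=\#\{0\le t<T:\ c_tA^tV\ne0\},\qquad F_T(V)=\|(\wedge^kA)^T\xi_V\|^{2/k}\,e^{-C_k\nu_T(V)} .$$

Here and below, the superscript $T$ denotes a power. The next lemma shows that arbitrary subspaces are asymptotically no worse than invariant ones.

**Lemma 5.** *For every $\eta>0$ and every sufficiently large multiple $T$ of $p$, we have $\sup_VF_T(V)\le e^{(\Lambda+\eta)T}$.*

*Proof.* Let $T=Lp$ and $S=\{j:V\subset O_j\}$. By the choice of $p$, every map $z\mapsto z^i$ with $i\ge1$ is injective on the spectrum of $M$. By Lemma 4(a), a subspace of $\ker(c_jA^j)$ that is invariant under some $M^i$ is $M$-invariant, and hence lies in $O_j$.

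For $j\notin S$, choose $x\in V\setminus O_j$. No vector $M^nx$ lies in $O_j$, because $M$ is invertible and $MO_j=O_j$. If $V$ is hidden at time $j+np$, then $M^nx\in\ker(c_jA^j)$. Lemma 4(b) therefore gives

$$\nu_T(V)\ge(p-|S|)L-4pL^{1-2^{-N}}.$$

Also $\xi_V\in\wedge^kO_S$, so the spectral radius formula gives

$$\|(\wedge^kA)^T\xi_V\|^{2/k}\le\big\|(\wedge^kM|_{O_S})^L\big\|^{2/k}=e^{Th_k(S)+o(T)}.$$

There are finitely many pairs $(S,k)$, so the error terms are uniform in $V$. The claim follows from (11). ∎

The third lemma makes Remark 2 precise.

**Lemma 6.** *Fix $T$ and $\beta>\sup_VF_T(V)$. There is a $\theta>0$ such that*

$$\mathbb E\,G_k(\Phi_T(\Sigma))\le\beta\,G_k(\Sigma) \tag{18}$$

*whenever $\Sigma>0$ and either $k=N$ or $\mu_{k+1}\le\theta\mu_k$.*

*Proof.* In the noiseless case, an update with row $c$ and parameter $d$ can be written as

$$\Sigma^+=\Sigma^{1/2}D\,\Sigma^{1/2},\qquad D=I-(1-d)aa',\qquad a=\frac{\Sigma^{1/2}c'}{\|\Sigma^{1/2}c'\|}.$$

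Since $\det D=d$, we have $\mathbb EG_N(\Phi_T(\Sigma))=F_T(\mathbb R^N)G_N(\Sigma)$. This settles the case $k=N$.

Let $k<N$. Say that a sequence $\Sigma^{(n)}>0$ *concentrates on* a $k$-dimensional subspace $V$ if

$$\frac{\wedge^k\Sigma^{(n)}}{\|\wedge^k\Sigma^{(n)}\|}\longrightarrow\xi_V\xi_V' . \tag{19}$$

The second largest eigenvalue of the left side is $\mu_{k+1}/\mu_k$. Thus (19) holds exactly when $\mu_{k+1}/\mu_k\to0$ and the span $V_n$ of the first $k$ eigenvectors tends to $V$.

Consider one update of such a sequence, with $c$ and $d\in(0,1]$ fixed. We omit the index $n$ on $\Sigma$, $D$ and $a$. The square root of the left side of (19) also tends to $\xi_V\xi_V'$, and $\|\wedge^kD\|\le1$. Hence

$$\frac{\wedge^k\Sigma^+}{\|\wedge^k\Sigma\|}=\tau_n\,\xi_V\xi_V'+o(1),\qquad \tau_n=\xi_V'(\wedge^kD)\xi_V=1-(1-d)\|\Pi_Va\|^2,$$

where $\Pi_V$ is the orthogonal projection onto $V$. Since $0<d\le\tau_n\le1$, the updated sequence still concentrates on $V$. The norm of its $k$-th exterior power is multiplied by $\tau_n+o(1)$.

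Suppose that $cV\ne0$. The component of $\Sigma^{1/2}c'$ in $V_n$ has squared length at least $\mu_k\|\Pi_{V_n}c'\|^2$, and $\|\Pi_{V_n}c'\|$ has a positive limit. The orthogonal component has squared length at most $\mu_{k+1}\|c\|^2$. Thus $\|\Pi_Va\|\to1$ and $\tau_n\to d$.

The map $\Sigma\mapsto A\Sigma A'$ turns a sequence concentrating on $V$ into one concentrating on $AV$. It multiplies $\|\wedge^k\Sigma\|$ by a factor tending to $\|(\wedge^kA)\xi_V\|^2$.

Applying these two steps $T$ times, we obtain for every fixed $d_0,\dots,d_{T-1}\in(0,1]$ that

$$\limsup_{n\to\infty}\frac{G_k(\Phi_T(\Sigma^{(n)}))}{G_k(\Sigma^{(n)})}\le\|(\wedge^kA)^T\xi_V\|^{2/k}\prod_{t<T:\ c_tA^tV\ne0}d_t^{1/k}.$$

The ratios on the left are at most $\|A\|^{2T}$. By the reverse Fatou lemma, the upper limit of their expectations is at most $F_T(V)<\beta$.

If no $\theta$ worked for this $k$, there would be a sequence violating (18) with $\mu_{k+1}/\mu_k\to0$. By compactness of the Grassmannian, a subsequence would concentrate on some $V$, which contradicts the bound just proved. Taking the smallest $\theta$ over $k<N$ completes the proof. ∎

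*Proof of Lemma 2.* By Lemma 5, choose a multiple $T$ of $p$ such that

$$\sup_VF_T(V)\le e^{(\Lambda+\eta/2)T},\qquad e^{\eta T/2}\ge4 .$$

Put $\beta=2e^{(\Lambda+\eta/2)T}$ and take $\theta$ from Lemma 6. Choose $R\ge1$ so large that

$$\theta R^2\ge1,\qquad N\|A\|^{2T}(\theta R^2)^{-1/(2N)}\le\beta .$$

Fix $\Sigma>0$ and write $b_k=R^kG_k(\Sigma)$, so that $J(\Sigma)=\sum_kb_k$. The indices covered by Lemma 6 contribute at most $\beta J(\Sigma)$ to $\mathbb EJ(\Phi_T(\Sigma))$.

Every other index has $k<N$ and $\mu_{k+1}>\theta\mu_k$. With $b_0=1$, direct substitution gives

$$b_k^{2k}=\frac{\mu_k}{R^2\mu_{k+1}}\;b_{k-1}^{\,k-1}\,b_{k+1}^{\,k+1}\le\frac{J(\Sigma)^{2k}}{\theta R^2}.$$

Hence $b_k\le(\theta R^2)^{-1/(2N)}J(\Sigma)$. In $T$ steps each $G_k$ grows by a factor of at most $\|A\|^{2T}$. These indices therefore also contribute at most $\beta J(\Sigma)$ in total. We conclude that

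$$\mathbb EJ(\Phi_T(\Sigma))\le2\beta J(\Sigma)\le e^{(\Lambda+\eta)T}J(\Sigma). \qquad ∎$$
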